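# Worst-case quality of averaged Monte Carlo solutions to convex stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Monte Carlo lower bound of Mak, Morton and Wood requires solving $m$ independent approximating problems with $n$ scenarios each. The average of the $m$ solutions is then available as a candidate solution. For convex, 1-Lipschitz costs on a convex subset of the Euclidean unit ball of $\mathbb R^d$, we show that the worst-case expected optimality gap of this candidate has order
$$\frac1{\sqrt n}+\frac1m\min\Big\{\frac dn,\ \sqrt{\frac dn},\ \sqrt m\Big\},$$
up to a factor $\log(2m)$ in the second term. If $d\ge86\log(2m)$, the lower bound holds even for the best convex combination of the $m$ solutions. For a budget of $N$ scenarios, splitting gains at most a constant factor in the worst case when $d\le N^{2/3}$, and an unbounded factor when $d\gg(N\log N)^{2/3}$. Removing the logarithm would determine the order of the exponential growth rate of nearly orthogonal spherical codes.

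*Keywords:* Stochastic programming; Monte Carlo approximations; Optimality gap; Solution averaging; Sample complexity

## 1. Introduction

This paper determines, up to a logarithmic factor, the worst-case quality of the decision obtained by averaging the solutions of several sampled versions of a convex stochastic program. The program and its approximating problem are
$$\text{SP}\qquad z^*=\min_{x\in X}F(x),\qquad F(x)=Ef(x,\tilde\xi),$$
$$\text{SP}_n\qquad z_n^*=\min_{x\in X}\frac1n\sum_{i=1}^nf(x,\tilde\xi^i),$$
where $\tilde\xi^1,\dots,\tilde\xi^n$ are i.i.d. copies of $\tilde\xi$. We make three assumptions throughout.

- (A1) $X$ is a nonempty compact convex subset of the Euclidean unit ball of $\mathbb R^d$.
- (A2) For every $\xi$, $f(\cdot,\xi)$ is convex and 1-Lipschitz on $X$. Each $f(x,\tilde\xi)$ is integrable.
- (A3) There are $m$ independent batches of $n$ observations. One fixed measurable rule maps batch $j$ to an optimal solution $x^j$ of its approximating problem.

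For radius $R$ and Lipschitz constant $L$, all gaps below are multiplied by $LR$. After scaling, (A1) and (A2) cover two-stage stochastic linear programs (LPs) with finitely many scenarios, a bounded first stage and finite recourse costs.

Mak, Morton and Wood [13] prove that $Ez_n^*\le z^*$ and estimate this bound by solving $m$ batches. Their experiments use two kinds of candidate solution. One is the solution of a single larger approximating problem. The other is the average
$$\hat x=\frac1m\sum_{j=1}^mx^j .$$
They compare the two only numerically. We ask how good $\hat x$ is guaranteed to be, and when averaging beats solving one large problem.

Let $W(n,m,d)$ be the supremum of $EF(\hat x)-z^*$ under (A1)–(A3), and put
$$\kappa=\min\Big\{\frac d{nm},\ \frac1m\sqrt{\frac dn},\ \frac1{\sqrt m}\Big\},\qquad\lambda=\log(2m).$$
We prove that, for all positive integers $n,m,d$,
$$c\,\big(n^{-1/2}+\kappa\big)\ \le\ W(n,m,d)\ \le\ C\big(n^{-1/2}+\min\{\lambda\kappa,\ m^{-1/2}\}\big).\tag{1}$$
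Here and below, $c$ and $C$ are positive absolute constants that may change from line to line.

The term $n^{-1/2}$ cannot be averaged away. For $d\le n$, the term $\kappa$ is what a single problem with all $nm$ scenarios would incur. For $n\ll d\ll nm$, it is smaller than that and grows only like $\sqrt d$.

The closest earlier work treats $m=1$. Shalev-Shwartz et al. [17] show that SP$_n$ can have a poor solution in very high dimension. Feldman [9] obtains this with $d$ linear in $n$, and Burla and Livni [5] do so with a unique minimizer. Carmon, Livni and Yehudayoff [7] prove that $\tilde O(d/\varepsilon+1/\varepsilon^2)$ scenarios suffice for gap $\varepsilon$. At $m=1$, Eq. (1) gives their Euclidean bound on the expected gap without its logarithm.

Averaged solutions are analyzed by Zhang, Duchi and Wainwright [20] under smoothness and local strong convexity. Shamir, Srebro and Zhang [18] show that averaging need not remove the bias of the individual solutions. Sen and Liu [15] compare the average with a regularized "compromise" decision, and Soloff, Barber and Willett [19] prove dimension-free stability bounds for averages over resamples. The dimension-free part of (1) is elementary and in the spirit of the last paper. Our main contributions are the dependence on $d$ and the lower bound. Stochastic approximation [14] and regularized approximating problems [17] attain gap $O(N^{-1/2})$ from $N$ scenarios in every dimension. Our subject is the unmodified problems, which must be solved anyway to estimate $Ez_n^*$.

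Section 2 proves both sides of (1). Section 3 uses them to divide a scenario budget into batches. Section 4 relates the remaining logarithm to spherical codes, and Section 5 concludes.

## 2. Bounds on the optimality gap

### 2.1. Upper bounds

Write $Ph$ for the expectation of $h$ over a fresh scenario, with the batches held fixed, and $P_jh$ for its average over batch $j$. The symbols $E$ and $\Pr$ refer to the batches.

Extend $f(\cdot,\xi)$ to a convex 1-Lipschitz function on $\mathbb R^d$ by infimal convolution with the norm. Let $g(y,\xi)$ be its least-norm subgradient at $y$. With $\bar x=Ex^1\in X$, define a remainder and its cut at $y$:
$$\Delta(x,\xi)=f(x,\xi)-f(\bar x,\xi)-\langle g(\bar x,\xi),x-\bar x\rangle,$$
$$\ell_y(x,\xi)=\Delta(y,\xi)+\langle g(y,\xi)-g(\bar x,\xi),x-y\rangle .$$
We usually omit $\xi$. Both functions are 2-Lipschitz in $x$, and for $x,y\in X$,
$$0\le\Delta(x)\le4,\qquad\Delta(\bar x)=0,\qquad\Delta(x)-2\|x-y\|\le\ell_y(x)\le\Delta(x).\tag{2}$$

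Splitting $f$ into a linear part and a nonnegative remainder, and treating the remainder on a net, follows [7]. What we add is the use of one family of cuts for all the batches. The size of the net is then paid for once rather than $m$ times.

**Lemma 1.** *Let $\delta=EP_1\Delta(x^1)$. Then $\delta\le n^{-1/2}$ and $F(\bar x)-Ez_n^*\le n^{-1/2}$.*

**Proof.** Since $E(x^1-\bar x)=0$,
$$Ez_n^*=F(\bar x)+E\langle(P_1-P)g(\bar x,\cdot),\,x^1-\bar x\rangle+\delta .$$
The two vectors in the inner product have second moments at most $1/n$ and $1$. By Cauchy–Schwarz, $[F(\bar x)-Ez_n^*]+\delta\le n^{-1/2}$. Both summands are nonnegative, the first because $F(\bar x)\ge z^*\ge Ez_n^*$. ∎

**Lemma 2.** *Let $\mathcal N\subset X$ be a fixed finite set, let $A_y$ be a fixed measurable set of scenarios for each $y\in\mathcal N$, and let $\tau>0$. Put $h_{y,x}=1_{A_y}\min\{\ell_y(x)^+,\tau\}$. For each fixed $y$,*
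$$E\sup_{x\in X}(P-P_1)h_{y,x}\le4\sqrt{P(A_y)/n}.\tag{3}$$
*If $y\in\mathcal N$ is chosen as a function of all the batches, then*
$$E\frac1m\sum_jPh_{y,x^j}\le E\frac2m\sum_jP_j\big[1_{A_y}\Delta(x^j)\big]+32\sqrt{\frac{EP(A_y)}n}+\frac{28\tau}n\Big(1+\frac{\log|\mathcal N|}m\Big).\tag{4}$$

**Proof.** Fix $y$ and put $a=4\sqrt{P(A_y)/n}$. For each scenario, $h_{y,x}$ is a 1-Lipschitz function of the inner product of $x$ with a vector of norm at most $2\cdot1_{A_y}$. Symmetrization and contraction ([16], Lemmas 26.2 and 26.9), followed by Cauchy–Schwarz, give (3). The supremum in (3) is nonnegative because $h_{y,\bar x}=0$.

We next use Bousquet's inequality [4]. Let $Y=\sup(P-P_1)h$ over a countable class of $[0,\tau]$-valued functions with variances at most $v$. Then, with probability at least $1-e^{-u}$,
$$Y\le EY+\sqrt{2u(v+2\tau EY)/n}+\tau u/(3n).$$
Our classes are continuous in $x$, so countability is no restriction.

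Set $r=8a+14\tau u/n$. As in [3], apply the inequality to the rescaled functions $rh_{y,x}/\max\{r,Ph_{y,x}\}$. For these we may take $v=\tau r$, and $EY\le a$. Hence, with probability at least $1-e^{-u}$,
$$Y\le2a+\frac r4+\frac{10\tau u}{3n}\le\frac r2 .$$
On this event, every $x$ satisfies $Ph_{y,x}\le r$ or $Ph_{y,x}\le2P_1h_{y,x}$. Thus the variables
$$Z_{j,y}=\frac n{14\tau}\Big(\sup_x(P-2P_j)h_{y,x}-32\sqrt{P(A_y)/n}\Big)^+$$
satisfy $\Pr\{Z_{j,y}>u\}\le e^{-u}$, and so $Ee^{Z_{j,y}/2}\le2$.

For fixed $y$ they are independent over $j$. Therefore
$$E\max_{y\in\mathcal N}\sum_jZ_{j,y}\le2\log\sum_{y\in\mathcal N}E\exp\Big(\frac12\sum_jZ_{j,y}\Big)\le2\log|\mathcal N|+2m\log2 .$$
Eq. (4) now follows from $h_{y,x}\le1_{A_y}\Delta(x)$ and Jensen's inequality. ∎

Lemma 2 controls the cuts below height $\tau$. The next lemma controls the part above $\tau$. Its proof is the Gaussian perturbation argument used for margin bounds [12].

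**Lemma 3.** *Let $Q$ be the law of $x^1$ and let $0<\tau\le1$. There is a random variable $H$ with $EH\le C\lambda/\tau$ such that*
$$\sum_j(\ell(x^j)-\tau)^+\le8m\int\ell^+\,dQ+H$$
*simultaneously for all $\ell(x)=\langle w_1,x\rangle+w_0$ with $\|w_1\|\le2$ and $|w_0|\le6$.*

**Proof.** Put $w=(w_1,w_0)$, so that $\|w\|^2\le40$, and fix $t\in[\tau,8]$. For $v\in\mathbb R^{d+1}$, let
$$N_t(v)=\#\{j:\langle v,(x^j,1)\rangle>t\},\qquad q_t(v)=Q\{x:\langle v,(x,1)\rangle>t\}.$$
Since $N_t(v)$ is binomial, $Ee^{N_t(v)-2mq_t(v)}\le1$.

Let $\pi_w$ be the normal law with mean $w$ and covariance $t^2I/(16\lambda)$. The bounded variable $U_t=\log\int e^{N_t-2mq_t}d\pi_0$ has $EU_t\le0$. The variational inequality for relative entropy gives, for all $w$ at once,
$$\int(N_t-2mq_t)\,d\pi_w\le\mathrm{KL}(\pi_w\|\pi_0)+U_t\le320\lambda/t^2+U_t .$$
By symmetry of the normal law, $\int N_t\,d\pi_w\ge N_t(w)/2$. The normal tail bound and $\|(x,1)\|^2\le2$ give $\int q_t\,d\pi_w\le Q\{\ell>t/2\}+e^{-\lambda}$. Hence
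$$N_t(w)\le4m\,Q\{\ell>t/2\}+2+640\lambda/t^2+2U_t .$$
Since $\ell\le8$ on $X$, integrating over $t\in[\tau,8]$ proves the lemma with $H=16+640\lambda/\tau+2\int_\tau^8U_t\,dt$. ∎

**Theorem 1.** *Under (A1)–(A3),*
$$EF(\hat x)-z^*\le EF(\hat x)-Ez_n^*\le C\big(n^{-1/2}+\min\{\lambda\kappa,\ m^{-1/2}\}\big).$$

**Proof.** The first inequality is $Ez_n^*\le z^*$. Because $E\hat x=\bar x$, we have $EF(\hat x)-F(\bar x)=EP\Delta(\hat x)$. By Lemma 1, it suffices to bound this quantity. It is at most $E\|\hat x-\bar x\|\le m^{-1/2}$, so only the two terms involving $d$ remain.

For $0<t\le1$, fix a $t$-net $\mathcal N_t\subset X$ with at most $(3/t)^d$ points. Let $y_t$ be a point of $\mathcal N_t$ nearest to $\hat x$, and write $y=y_{1/m}$. Since cuts are affine, (2) gives
$$\Big(\Delta(\hat x)-\frac2m\Big)^+\le\ell_y(\hat x)^+\le\frac1m\sum_j\ell_y(x^j)^+ .\tag{5}$$
Take every $A_y$ in (4) to be the whole scenario space. With Lemma 1, this gives, for $0<\tau\le4$,
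$$E\frac1m\sum_jP\min\{\ell_y(x^j)^+,\tau\}\le C\Big(\frac1{\sqrt n}+\frac{\tau d\lambda}{nm}\Big).\tag{6}$$

*Case $d\ge n$.* For each fixed $y'\in X$, Eq. (3) with $\tau=4$ and Lemma 1 give
$$P\int\ell_{y'}(x)^+\,dQ(x)=EP\ell_{y'}(x^1)^+\le\delta+4n^{-1/2}\le5n^{-1/2}.$$
The leftmost expression is a deterministic function of $y'$, so it obeys the same bound at the random point $y$. Every cut $\ell_y(\cdot,\xi)$ satisfies the hypotheses of Lemma 3. Applying that lemma and integrating over $\xi$ yields, for $\tau\le1$,
$$E\frac1m\sum_jP\big(\ell_y(x^j)-\tau\big)^+\le\frac{40}{\sqrt n}+\frac{C\lambda}{m\tau}.$$
Add this to (6), choose $\tau=\sqrt{n/d}$, and use (5). We obtain
$$EP\Delta(\hat x)\le C\Big(\frac1{\sqrt n}+\frac\lambda m\sqrt{\frac dn}\Big).$$

*Case $d<n$.* The loss of $2/m$ in (5) is now too large, so we treat small values of $\Delta(\hat x)$ one scale at a time. Let $T$ be the possibly empty set of numbers $t=2^{-i}/(4m)$, $i=0,1,\dots$, with $t\ge n^{-1/2}$. For every scenario,
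$$\Delta(\hat x)\le2\Big(\Delta(\hat x)-\frac2m\Big)^++\frac{16}{\sqrt n}+\sum_{t\in T}16t\,1\{8t<\Delta(\hat x)\le16t\}.\tag{7}$$
By (5), and (6) with $\tau=4$, the first term has mean at most $C(n^{-1/2}+d\lambda/(nm))$.

For $t\in T$, let $S_t=\{\xi:6t<\Delta(y_t,\xi)\le18t\}$. This set depends on the batches only through $y_t$, and
$$\{8t<\Delta(\hat x)\le16t\}\subset S_t\subset\{4t<\Delta(\hat x)\le20t\}.$$
In particular, each scenario lies in at most three of the sets $S_t$. Put
$$p_t=EP(S_t),\qquad\delta_t=E\frac1m\sum_jP_j[1_{S_t}\Delta(x^j)],$$
so that $\sum_t\delta_t\le3\delta$.

On $S_t$ we have $\ell_{y_t}(\hat x)>4t$, and therefore $\sum_j\min\{\ell_{y_t}(x^j)^+,4mt\}\ge4mt$. Eq. (4), with $\mathcal N=\mathcal N_t$ and $\tau=4mt$, gives
$$4tp_t\le2\delta_t+32\sqrt{p_t/n}+\frac{112t}n\big(m+d\log(3/t)\big).$$
Since $32\sqrt{p_t/n}\le2tp_t+128/(nt)$,
$$tp_t\le\delta_t+\frac{64}{nt}+\frac{56t}n\big(m+d\log(3/t)\big).$$
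Over $t\in T$ we have $\sum1/t\le2\sqrt n$, $\sum t\le1/(2m)$ and $\sum t\log(3/t)\le C\lambda/m$. Summing and substituting in (7) gives
$$EP\Delta(\hat x)\le C\Big(\frac1{\sqrt n}+\frac{d\lambda}{nm}\Big).\qquad∎$$

The quantity $EF(\hat x)-Ez_n^*$ is the expected difference between the upper- and lower-bound estimators of [13, Section 3.1]. Theorem 1 therefore controls that difference as well as the true gap.

### 2.2. Lower bounds

We first construct a family of two-stage programs from an arbitrary set of unit vectors. Using exponentially many nearly orthogonal directions is Feldman's idea [9]. Forcing uniqueness with extra coordinates that record the sample is in the spirit of [5].

Let $b=\lceil5\lambda\rceil$ and let $s$ be an integer with $b\le s\le n$. A *label* is a pair $v=(\alpha,\sigma)\in\{0,1\}^s\times\{0,1\}^s$. Its *color* $\operatorname{col}(v)$ consists of the first $b$ entries of $\alpha$. Given a unit vector $a_v\in\mathbb R^k$ for each label, put
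$$p_v=\Big(\frac{a_v}{\sqrt2},\ \frac v{2\sqrt s}\Big)\in\mathbb R^{k+2s},\qquad X=\operatorname{conv}\{p_v\}.$$
For $x\in X$, let $(\alpha(x),\sigma(x))\in[0,1]^{2s}$ be $2\sqrt s$ times its last $2s$ coordinates.

A scenario consists of fair signs $\nu_1,\dots,\nu_s$ and of one variable $\zeta_\alpha$ for each $\alpha\in\{0,1\}^s$, all independent. Each $\zeta_\alpha$ takes each of the values $1,\dots,s$ with probability $1/(16n)$ and is $0$ otherwise. The scenario *forbids* the label $(\alpha,\sigma)$ if $\zeta_\alpha\ne0$ and $\sigma_{\zeta_\alpha}=0$. It *allows* all other labels.

**Lemma 4.** *For every $\eta>0$ there is a two-stage stochastic LP with this $X$ and these scenarios that satisfies (A1), (A2) and the following.*

*(i) Each batch has a unique solution $x^j=p_{v^j}$. The label $v^j$ does not depend on the vectors $a_v$.*

*(ii) For all convex weights $\theta_1,\dots,\theta_m$,*
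$$F\Big(\sum_j\theta_jx^j\Big)-z^*\ge\frac16\,P\operatorname{dist}\Big(\sum_j\theta_ja_{v^j},\ \operatorname{conv}\{a_v:v\text{ allowed}\}\Big)-\eta .$$

*(iii) On an event $\mathcal E$ of probability at least $3/4$, the labels $v^1,\dots,v^m$ have distinct colors, and a fresh scenario forbids them independently with probabilities $q_j\in[s/(32n),\,s/(16n)]$.*

**Proof.** Choose a polyhedral norm between $\frac12\|\cdot\|$ and $\|\cdot\|$. Let $h(x,\xi)$ be the distance, in that norm, from $x$ to $K_\xi=\operatorname{conv}\{p_v:v\text{ allowed by }\xi\}$. This is the value of an LP whose right-hand side depends on $\xi$ and, affinely, on $x$. Define
$$f(x,\xi)=\tfrac12h(x,\xi)+\eta_1\sum_r\Big(\nu_r+\frac1{2n}\Big)\alpha_r(x)+\eta_2\sum_r\sigma_r(x).$$
There are finitely many possible batches, and each SP$_n$ is an LP. Taking $\eta_2/\eta_1>0$ small and then $\eta_1>0$ small therefore makes SP$_n$ minimize its three terms lexicographically. We also take these weights so small that the linear part of $f$ is $\frac12$-Lipschitz and at most $\eta/2$ in absolute value on $X$.

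The first term is minimized on $\bigcap_iK_{\xi^i}$, which contains every $p_{(\alpha,\mathbf 1)}$. No coefficient of the second term averages to zero. That term thus forces $\alpha(x)=\alpha^*$, where $\alpha_r^*=1$ if the batch sum of $\nu_r$ is negative and $\alpha^*_r=0$ otherwise.

Any convex representation of such an $x$ uses only labels $(\alpha^*,\cdot)$. Membership in every $K_{\xi^i}$ then implies $\sigma(x)\ge\sigma^*$, where $\sigma^*$ indicates the nonzero values of $\zeta_{\alpha^*}$ seen in the batch. The label $(\alpha^*,\sigma^*)$ is allowed by the whole batch, so the third term forces $\sigma(x)=\sigma^*$. The only point of $X$ with these coordinates is $p_{(\alpha^*,\sigma^*)}$. This proves (i).

Labels $(\alpha,\mathbf 1)$ are never forbidden, so $z^*\le\eta/2$. Projecting onto the first $k$ coordinates gives (ii), because $4\sqrt2\le6$.

The entries of $\alpha^*$ are i.i.d. and equal $1$ with probability in $[1/4,1/2]$. Two batches thus have the same color with probability at most $(5/8)^b$. Also, $\alpha^*$ is independent of the variables $\zeta_\alpha$, and any $\lceil s/2\rceil$ given nonzero values all occur in a batch with probability at most $16^{-s/2}$. Hence $\sigma^*$ has at least $s/2$ ones with probability at most $2^{-s}$.

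Let $\mathcal E$ be the event that the colors are distinct and that every batch has fewer than $s/2$ ones in $\sigma^*$. It fails with probability at most $\binom m2(5/8)^b+m2^{-s}\le1/4$. On $\mathcal E$, the $m$ labels are governed by different variables $\zeta_\alpha$, which proves (iii). ∎

We now choose the vectors $a_v$ so that any $m$ of them span a face of their convex hull, in a quantitative sense. This connection between neighborly polytopes and sparse recovery is developed in [8].

**Theorem 2.** *For all $n,m,d$ there is a two-stage stochastic LP satisfying (A1) and (A2), with finitely many scenarios and unique batch solutions, such that*
$$EF(\hat x)-z^*\ge c\,(n^{-1/2}+\kappa).$$
*If $d\ge86\log(2m)$, then, with probability at least $1/2$, every point of $\operatorname{conv}\{x^1,\dots,x^m\}$ has gap at least $c\,(n^{-1/2}+\kappa)$.*

**Proof.** Let $C_0$ be a large absolute constant, fixed below.

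*Case $\kappa\le C_0n^{-1/2}$.* Take
$$X=[0,d^{-1/2}]^d,\qquad f(x,\nu)=\frac1{2\sqrt d}\sum_{r=1}^d(\nu_r+\mu)x_r,$$
with independent fair signs $\nu_r$ and an irrational $\mu$ between $1/(4\sqrt n)$ and $1/(2\sqrt n)$. Then $z^*=0$. The batch solution is a unique vertex, and its gap is $\mu/2$ times its fraction of nonzero coordinates.

A sum of $n$ fair signs is below $-\sqrt n/2$ with probability at least $3/32$, by the Paley–Zygmund inequality. The coordinates are therefore nonzero independently, each with at least this probability. As $F$ is linear, the first claim follows. By Chernoff's bound, the fraction is below $3/64$ with probability at most $e^{-3d/256}$. A union bound over the batches gives the second claim.

*Case $\kappa>C_0n^{-1/2}$.* We use the restricted isometry property of random sign matrices [2]. There is an absolute integer $C_1$ such that, for $k=C_1ms$, one can choose $4^s$ unit vectors $a_v\in\mathbb R^k$ with
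$$\tfrac34\|z\|\le\Big\|\sum_vz_va_v\Big\|\le\tfrac32\|z\|\tag{8}$$
for all $z$ having at most $10m$ nonzero entries.

Put $s=\min\{n,\lfloor d/((C_1+2)m)\rfloor\}$. In the present case $n>C_0^2m$ and $d>C_0^2m^2$, so $s\ge b$ if $C_0$ is large enough. Also $k+2s\le d$. We apply Lemma 4, pad with zero coordinates, and work on $\mathcal E$.

Regard convex weights $\theta$ as a probability vector on the labels, supported on $J=\{v^1,\dots,v^m\}$. Fix a scenario, and let $V\subset J$ contain the labels in $J$ that it forbids. Let $\theta'$ be any probability vector on the allowed labels, and put $z=\theta-\theta'$. Then
$$\|z_{J^c}\|_1=\sum_{v\in J}z_v\le\sqrt m\,\|z_J\|.$$
As in [6], divide $J^c$ into consecutive groups $J_1,J_2,\dots$ of $9m$ labels, in decreasing order of $|z_v|$. Then
$$\sum_{i\ge2}\|z_{J_i}\|\le\frac{\|z_{J^c}\|_1}{\sqrt{9m}}\le\frac{\|z_J\|}3 .$$
By (8),
$$\Big\|\sum_vz_va_v\Big\|\ge\tfrac34\|z_{J\cup J_1}\|-\tfrac32\sum_{i\ge2}\|z_{J_i}\|\ge\tfrac14\|z_J\|\ge\tfrac14\|\theta_V\| .$$
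The distance in Lemma 4(ii) is thus at least $\|\theta_V\|/4$.

For nonempty $V$ we have $\|\theta_V\|\ge\|\theta_V\|_1/\sqrt{|V|}$. Conditioning on $v^j\in V$, and using Lemma 4(iii) and Jensen's inequality,
$$P\|\theta_V\|\ge\sum_j\frac{\theta_jq_j}{\sqrt{1+\sum_iq_i}}\ge\frac{s/(32n)}{\sqrt{1+ms/n}}\ge c\min\Big\{\frac sn,\sqrt{\frac s{nm}}\Big\}\ge c\kappa .$$
The last step uses $s\ge c\min\{n,d/m\}$. This bound holds on $\mathcal E$ for all $\theta$ at once. Taking $\eta$ to be a small multiple of $\kappa$ proves both claims. ∎

Theorems 1 and 2 establish (1). The second claim of Theorem 2 covers choosing the best replication [11], taking a geometric median, and even optimizing the true objective over the convex hull. When $d\ge86\lambda$, none of these improves on the plain average by more than a factor $C\lambda$ in the worst case.

## 3. Choosing the number of batches

Suppose that $N$ scenarios are available, and let $W^*(N,d)=\min_{nm\le N}W(n,m,d)$. By (1), the undivided problem has worst-case gap of order $N^{-1/2}+\min\{1,d/N\}$.

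**Corollary 1.** *For all $N$ and $d$,*
$$W^*(N,d)\ge c\Big(N^{-1/2}+\min\Big\{\frac dN,\ \frac{d^{1/4}}{\sqrt N},\ N^{-1/4}\Big\}\Big).$$
*The reverse inequality holds with $C$ in place of $c$, if the middle term of the minimum is multiplied by $\sqrt{\log(2N)}$.*

**Proof.** If $nm\le N$, then $n^{-1/2}\ge N^{-1/2}$ and $d/(nm)\ge d/N$. Moreover,
$$\frac1{\sqrt n}+\frac1m\sqrt{\frac dn}\ge\frac{2d^{1/4}}{\sqrt N},\qquad\frac1{\sqrt n}+\frac1{\sqrt m}\ge2N^{-1/4}.$$
Theorem 2 now gives the lower bound.

For the upper bound, apply Theorem 1 with $n=\lfloor N/m\rfloor$. The choices $m=1$, $m=\lceil\sqrt d\log(2N)\rceil$ and $m=\lfloor\sqrt N\rfloor$ give the three terms. If the second choice exceeds $N$, the corresponding term exceeds 1 and is not needed. ∎

Table 1 summarizes the comparison. Splitting gains at most a constant factor for $d\le N^{2/3}$. The gain is unbounded when $N\to\infty$ and $d/(N\log N)^{2/3}\to\infty$.

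*Table 1. Orders of the worst-case expected gap. The starred entry is determined up to a factor $\sqrt{\log(2N)}$, and the others up to constants.*

| Dimension | One problem | Best split |
|---|---|---|
| $d\le N^{1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $N^{1/2}\le d\le N^{2/3}$ | $d/N$ | $d/N$ |
| $N^{2/3}\le d\le N$ | $d/N$ | $d^{1/4}N^{-1/2}$ (*) |
| $d\ge N$ | $1$ | $N^{-1/4}$ |

## 4. The logarithmic factor

We have not determined whether $\lambda$ is needed in Theorem 1. We show instead that removing it would answer a classical packing question.

Let $M(k,\varepsilon)$ be the largest number of unit vectors in $\mathbb R^k$ whose pairwise inner products are at most $\varepsilon$ in absolute value. Put $\rho(\varepsilon)=\limsup_{k\to\infty}k^{-1}\log M(k,\varepsilon)$. For small $\varepsilon$, random vectors give $\rho(\varepsilon)\ge c\varepsilon^2$, while the classical upper bound is $C\varepsilon^2\log(1/\varepsilon)$ [1, 10]. We know of no result that closes this gap.

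**Theorem 3.** *Suppose there is a constant $K$ such that $W(n,m,d)\le K(n^{-1/2}+d/(nm))$ for all $n,m,d$. Then $\rho(\varepsilon)=O(\varepsilon^2)$ as $\varepsilon\to0$.*

**Proof.** Let $\beta\in(0,1/(2e))$ be a constant to be chosen in terms of $K$, and put $\omega=\log(1/(2e\beta))$. For small $\varepsilon$, let $m$ be the largest even integer not exceeding $\beta^2/\varepsilon^2$. For large $k$, put
$$s=\lfloor\log_4M(k,\varepsilon)\rfloor,\qquad n=ms,\qquad R=\lceil4s/(m\omega)\rceil .$$
Assign to the labels unit vectors $w_v\in\mathbb R^k$ with $|\langle w_v,w_{v'}\rangle|\le\varepsilon$ for $v\ne v'$. Let $u_{v,1},\dots,u_{v,R}$ be uniform unit vectors in $\mathbb R^{2m}$, all independent of each other and of the batches. Apply Lemma 4 to the unit vectors
$$a_v=3^{-1/2}\big(w_v,\ e_{\operatorname{col}(v)},\ R^{-1/2}(u_{v,r}u_{v,r}^{\top})_{r\le R}\big),$$
where $e_{\operatorname{col}(v)}$ is a coordinate vector of $\mathbb R^{2^b}$. The resulting program has dimension $d=k+2^b+4m^2R+2s$.

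On $\mathcal E$, let $\Pi_r$ be the projector onto the orthogonal complement of $u_{v^1,r},\dots,u_{v^m,r}$. It has rank $m$ almost surely. Define
$$\psi(v)=\frac1R\sum_r\|\Pi_ru_{v,r}\|^2 .$$
This vanishes on $J=\{v^1,\dots,v^m\}$. Given the batches and $v\notin J$, it is an average of $R$ independent Beta$(m/2,m/2)$ variables. The Laplace transform of each at $t>0$ is at most
$$\frac{\Gamma(m)}{\Gamma(m/2)}\,t^{-m/2}\le(m/t)^{m/2}.$$
Markov's inequality with $t=m/(2\beta)$ shows that $\psi(v)\le\beta$ has probability at most $e^{-\omega mR/2}\le e^{-2s}$.

For large $k$ we have $4^se^{-2s}\le1/4$. We may therefore fix the vectors $u_{v,r}$, in general position, so that with probability at least $1/2$ over the batches, $\mathcal E$ holds and $\psi(v)\ge\beta$ for all $v\notin J$.

On that event, suppose a fresh scenario forbids $v^j$. Consider
$$\Lambda(v)=\langle w_{v^j},w_v\rangle-\sum_{i\ne j}\langle w_{v^j},w_{v^i}\rangle\,1\{\operatorname{col}(v)=\operatorname{col}(v^i)\}-\frac{2\varepsilon}\beta\psi(v).$$
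This is a linear function of $a_v$, with squared gradient norm at most $3(1+m\varepsilon^2+4m\varepsilon^2/\beta^2)\le18$. It equals $1$ at $v^j$, vanishes on the rest of $J$, and is nonpositive off $J$. For equal weights, the distance in Lemma 4(ii) is therefore at least $1/(m\sqrt{18})$.

Some $v^j$ is forbidden with probability at least $1-e^{-1/32}$. Hence $W(n,m,d)\ge c_1/m$ for an absolute constant $c_1>0$. The hypothesis now gives
$$\frac{c_1}K\le\sqrt{\frac ms}+\frac k{ms}+\frac{16}\omega+\frac2m+\frac{2^b+4m^2}{ms}.$$
Choose $\beta$ so that $16/\omega\le c_1/(4K)$, and take $\varepsilon$ small enough that $2/m\le c_1/(4K)$. As $k\to\infty$ we have $s\to\infty$, and so $\limsup s/k\le2K/(c_1m)$. Thus $\rho(\varepsilon)\le2K\log4/(c_1m)=O(\varepsilon^2)$. ∎

## 5. Conclusions and extensions

For convex Lipschitz programs in Euclidean space, we have found the worst-case expected gap of the averaged batch solution up to a factor $\log(2m)$. The gap depends on the dimension in three regimes, separated by $d=n$ and $d=nm$. With $N$ scenarios, averaging begins to beat a single approximating problem near dimension $N^{2/3}$.

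Optimality of the batch solutions enters the upper bound only through Lemma 1. Solving each batch to within $\varepsilon$ therefore adds at most $C\varepsilon$ in Theorem 1. The proof does use independence of the solutions, so it does not cover warm starts that break ties using earlier batches.

These are worst-case results with unoptimized constants, and the LPs in Lemma 4 have exponential size. Whether the same rates occur for LPs of polynomial size remains open, as do the corresponding rates in other norms and the need for the logarithm.
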